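\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\pv}{p.v.}

\title{The limiting blip spectral measure for generalized checkerboard matrices with heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

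\begin{document}

\begin{abstract}
A generalized checkerboard matrix has a few eigenvalues of order $N$, grouped in clusters called blips. Chen, Lin, Miller and Yu showed that if the random entries have all moments, then a blip averaged over $N^\delta$ matrices follows the spectral law of a hollow GOE. We study how far this law extends and what replaces it, for fixed period $k$ dividing $N$ and i.i.d.\ entries $\xi$ of mean zero.

The spectrum splits into bulk and blips if and only if $t^2\PP(|\xi|>t)\to0$, and then the blips of a single matrix converge to independent hollow GOE spectra. Beyond this condition we treat symmetric laws with a smooth, regularly varying tail density and tail index $1<\alpha\le2$. In this class the hollow GOE law holds for a blip of size at least two if and only if $t^2\PP(|\xi|>t)=o\big((\E[\xi^2;|\xi|\le t])^{1/2}\big)$. Otherwise the averaged blip acquires a Cauchy component, and it is exactly Cauchy in the limit for $\alpha<2$. We also find the joint limit of all blips of one matrix, in which blips at opposite locations can be dependent. A blip keeps its own eigenvectors for $\alpha>3/2$ and dissolves into the surrounding spectrum for $\alpha<3/2$. In both settings, averaging over $g(N)$ matrices gives almost sure convergence once $g(N)/\log N\to\infty$, and this rate cannot be lowered in general.
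\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
Most eigenvalues of an $N\times N$ real symmetric matrix with i.i.d.\ entries of finite variance are of order $\sqrt N$ and follow the semicircle law. A deterministic part of low rank can create a few much larger ones. The classical example is due to F\"uredi and Koml\'os \cite{FK}: for bounded entries with positive mean there is one eigenvalue of order $N$, and it has Gaussian fluctuations of order one.

Burkhardt et al.\ \cite{B+} found an ensemble in which several such eigenvalues cluster together, and the cluster looks like the spectrum of a small Gaussian matrix. Chen, Lin, Miller and Yu \cite{CLMY} extended the construction to any number of clusters. Their ensemble is the following, except that we do not impose their moment assumptions.

\begin{defi}
Fix $k\ge2$, a real vector $W=(w_1,\dots,w_k)$, and a real random variable $\xi$ with mean zero that is not almost surely zero. Let $N=kn$. A \textbf{$(k,W)$-checkerboard matrix} is the symmetric $N\times N$ matrix with
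\[
(A_N)_{ij}\ =\ \begin{cases} w_u&\text{if } i\equiv j\equiv u \pmod k,\\ a_{ij}&\text{if } i\not\equiv j\pmod k,\end{cases}
\]
where the $a_{ij}=a_{ji}$ are independent copies of $\xi$. For a nonzero value $w$ occurring in $W$, put $J_w=\{u:w_u=w\}$ and $k_w=|J_w|$.
\end{defi}

\begin{defi}
A \textbf{hollow GOE} matrix is a real symmetric matrix with zero diagonal and independent standard Gaussian entries above the diagonal. We write $\Lambda_m$ for a uniformly chosen eigenvalue of an $m\times m$ hollow GOE matrix.
\end{defi}

Suppose that $\xi$ has variance one and finite moments of all orders. Then $k_w$ eigenvalues of $A_N$ lie near $nw$; they form the \textbf{blip} at $w$. The main theorem of \cite{CLMY} concerns a weighted spectral measure of this blip, averaged over $g(N)\gg N^\delta$ independent matrices. Once centered at $nw+(k-1)/w$, it converges almost surely to the law of $\Lambda_{k_w}$. The proof computes traces of powers of unbounded degree, and so uses every moment of $\xi$.

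Blips are outliers of a finite rank deformation. For Wigner matrices, outliers from a repeated spike are described by small random matrices in \cite{CDF,PRS,KY}, with at least four moments assumed. Bhattacharya, Chakrabarty and Hazra \cite{BCH} allow a variance profile and spikes as large as $N$; their spikes are distinct and their entries have all moments. Geng, He, Liu and Zou \cite{GHLZ} locate the outliers of inhomogeneous matrices under assumptions on four or more moments.

With heavy tails, each of the largest entries creates its own pair of eigenvalues \cite{So,ABP}. Diaconu \cite{Di} finds the largest eigenvalue of a rank one deformation in this setting, when the spike is comparable to the largest entry. For tail index $\alpha<2$ that size is about $N^{2/\alpha}$. A blip is far smaller, and it lies among roughly $N^{2-\alpha}$ other eigenvalues of its own order. The results just listed do not describe this situation.

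\subsection{Heavy-Tailed Checkerboard Ensembles}
We work under one of two hypotheses.
\begin{itemize}
\item[(T)] $t^2\,\PP(|\xi|>t)\to0$ as $t\to\infty$.
\item[(R$_\alpha$)] The law of $\xi$ is symmetric, and on some half-line $[t_0,\infty)$ it has a positive $C^1$ density $f$. This density is regularly varying of index $-1-\alpha$, where $1<\alpha\le2$, and $tf'(t)/f(t)$ is bounded.
\end{itemize}
Every law of finite variance satisfies (T), as do some laws of infinite variance. Student's law with $\alpha$ degrees of freedom and the symmetric Pareto law of index $\alpha$ satisfy (R$_\alpha$). We do not treat $\alpha\le1$, or asymmetric laws that fail (T).

Put $L(t)=\E[\xi^2;|\xi|\le t]$. Under (R$_\alpha$) we use the scales
\begin{equation}\label{eq:scales}
\sigma_N=\sqrt{L(n)},\qquad \gamma_N=\pi(k-1)n^3f(n),\qquad s_N=\sigma_N+\gamma_N,
\end{equation}
and, for real $w\ne0$, the shift
\begin{equation}\label{eq:shift}
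b_{N,w}\ =\ \begin{cases}(k-1)L(n|w|)/w&\text{if }\alpha=2,\\ -\sgn(w)|w|^{1-\alpha}\gamma_N\cot(\pi\alpha/2)&\text{if }\alpha<2.\end{cases}
\end{equation}
Under (T) we use the same formulas with $\alpha=2$ and $\gamma_N=0$. For variance one this gives $s_N\to1$ and $b_{N,w}\to(k-1)/w$.

We write
\begin{equation}\label{eq:pq}
p=\lim\sigma_N/s_N,\qquad q=1-p .
\end{equation}
Under (T) we have $p=1$, and under (R$_\alpha$) with $\alpha<2$ we have $p=0$. Only under (R$_2$) is the existence of the limit an assumption. Our limit theorems also hold along any subsequence on which the required limits exist.

\subsection{Results}
We say that the spectrum \textbf{splits} if the ordered eigenvalues satisfy
\[
\max_j|\lambda_j(A_N)-\lambda_j(\E A_N)|\big/N\ \to\ 0\quad\text{in probability}.
\]
This means that $k_w$ eigenvalues are $nw+o(N)$ for each $w$, and all others are $o(N)$. Our first result says that splitting by itself forces hollow GOE behavior.

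\begin{thm}\label{thm:split}
The spectrum splits if and only if {\rm(T)} holds. In that case, let $\lambda_{w,1}\le\dots\le\lambda_{w,k_w}$ be the eigenvalues in the blip at $w$. Then the vectors
\begin{equation}\label{eq:vector}
\big((\lambda_{w,j}-nw-b_{N,w})/s_N\big)_{1\le j\le k_w}
\end{equation}
converge jointly in distribution to the ordered spectra of independent $k_w\times k_w$ hollow GOE matrices.
\end{thm}

When (T) fails, location alone may not identify a blip, so we weight each eigenvalue using its eigenvector. Let $V$ be the $N\times k$ matrix whose $u$th column is $n^{-1/2}$ times the indicator of the residue class $I_u=\{i:i\equiv u\bmod k\}$. Let $V_w$ consist of the columns with $u\in J_w$.

\begin{defi}\label{def:blip}
Let $(\psi_j)$ be an orthonormal eigenbasis of $A_N$, with eigenvalues $\lambda_j$. The \textbf{blip spectral measure} at $w$ is the probability measure
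\[
\mu_{N,w}\ =\ \frac1{k_w}\sum_{j=1}^N\|V_w^T\psi_j\|^2\;\delta_{(\lambda_j-nw-b_{N,w})/s_N}.
\]
The \textbf{averaged blip spectral measure} $\bar\mu_{N,w}$ is the mean of $g(N)$ independent copies of $\mu_{N,w}$.
\end{defi}

Under the hypotheses of \cite{CLMY}, these weights are asymptotically equivalent to the polynomial weights used there; see Remark \ref{rem:weights}. The next theorem is our extension of the main theorem of that paper.

\begin{thm}\label{thm:main}
Assume {\rm(T)}, or assume {\rm(R$_\alpha$)} and that the limit \eqref{eq:pq} exists. Let $\nu_w$ be the law of
\[
p\,\Lambda_{k_w}+q\,|w|^{1-\alpha}\,\mathsf C,
\]
where $\mathsf C$ is an independent standard Cauchy variable.
\begin{enumerate}
\item We have $\E\mu_{N,w}\to\nu_w$ weakly. Moreover $\bar\mu_{N,w}\to\nu_w$ weakly in probability if $g(N)\to\infty$, and almost surely if $g(N)/\log N\to\infty$.
\item Suppose that {\rm(T)} holds and $k_w\ge2$, or that {\rm(R$_\alpha$)} holds with $3/2<\alpha<2$. If $g$ is nondecreasing and the samples for different $N$ are independent, then $g(N)/\log N\to\infty$ is also necessary for almost sure convergence to $\nu_w$.
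\end{enumerate}
\end{thm}

\begin{cor}\label{cor:iff}
Assume {\rm(R$_\alpha$)} and $k_w\ge2$. There is a deterministic centering and scaling under which the expected blip spectral measure converges to the law of $\Lambda_{k_w}$ if and only if
\begin{equation}\label{eq:iff}
t^2\,\PP(|\xi|>t)\ =\ o\big(\sqrt{L(t)}\big)\qquad(t\to\infty).
\end{equation}
\end{cor}

\begin{exa}
Let $\xi$ be symmetric with $f(t)=ct^{-3}(\log t)^a$ for large $t$. The variance is finite exactly when $a<-1$, the spectrum splits exactly when $a<0$, and the hollow GOE law holds exactly when $a<1$. For $a>1$ the limit is Cauchy. At $a=1$ both components are present, with $p=1/(1+\pi(k-1)\sqrt c)$.
\end{exa}

The heavy-tailed part of Theorem \ref{thm:main} comes from the joint limit of all blips of one matrix. To state it we use the Stieltjes transform of a Poisson process, studied in \cite{AW,ASW}. Let $\mathcal P$ be a Poisson process of intensity one on $\R$. For $\zeta\notin\R$ put
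\[
\cC_\theta(\zeta)=\frac1\pi\lim_{M\to\infty}\sum_{y\in\mathcal P,\ |y|\le M}\frac1{\theta\zeta-y}\quad(0\le\theta<\infty),\qquad \cC_\infty(\zeta)=-\ii\sgn(\im\zeta).
\]
The limit exists almost surely: for $\theta=0$ this is martingale convergence, and the difference from that case is absolutely summable. Note that $\cC_0$ does not depend on $\zeta$. It is a standard Cauchy variable; see \eqref{eq:char}.

Let $\mathcal W=\{\pm w_1,\dots,\pm w_k\}\setminus\{0\}$. For $1\le u<v\le k$ and $w\in\mathcal W$, let $\cC^w_{uv}$ be a copy of $\cC_{\theta|w|^{-1-\alpha}}$. Let $B$ be a $k\times k$ hollow GOE matrix, and take all these objects independent. With $\Pi^\pm_{uv}=\frac12(e_u\pm e_v)(e_u\pm e_v)^T$, define
\begin{equation}\label{eq:Y}
Y_w(\zeta)\ =\ pB+\frac{q|w|^{1-\alpha}}{k-1}\sum_{u<v}\Big(\cC^w_{uv}(\zeta)\,\Pi^+_{uv}-\cC^{-w}_{uv}(-\zeta)\,\Pi^-_{uv}\Big).
\end{equation}
We write $Y[J]$ for the principal submatrix of $Y$ on $J$.

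\begin{thm}\label{thm:joint}
Assume {\rm(R$_\alpha$)}, that the limit \eqref{eq:pq} exists, and that $n^2f(n)s_N\to\theta\in[0,\infty]$. Then the measures $\mu_{N,w}$ converge jointly in distribution to random probability measures $\mu_w$ given by
\begin{equation}\label{eq:limit}
\int\frac{d\mu_w(x)}{\zeta-x}\ =\ \frac1{k_w}\Tr\big(\zeta-Y_w(\zeta)[J_w]\big)^{-1},\qquad \im\zeta>0 .
\end{equation}
Limits belonging to different values of $|w|$ are independent. If $\theta=0$, $q>0$, and both $w$ and $-w$ occur in $W$, then $\mu_w$ and $\mu_{-w}$ are dependent.
\end{thm}

Since $n^2f(n)s_N=n^{3-2\alpha+o(1)}$, we have $\theta=0$ for $\alpha>3/2$ and $\theta=\infty$ for $\alpha<3/2$. Every value of $\theta$ can occur at $\alpha=3/2$. The averaged measure does not depend on $\theta$, but a single matrix behaves very differently on the two sides.

\begin{thm}\label{thm:transition}
Assume {\rm(R$_\alpha$)} and that the limit \eqref{eq:pq} exists.
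\begin{enumerate}
\item Let $\alpha>3/2$. With probability tending to one, exactly $k_w$ eigenvalues $\lambda_{w,1}\le\dots\le\lambda_{w,k_w}$ of $A_N$ lie within $\sqrt n$ of $nw$. Their eigenvectors satisfy $\|V_w^T\psi\|\to1$ in probability. The vectors \eqref{eq:vector} converge jointly in distribution to the ordered spectra of the real symmetric matrices $Y_w[J_w]$.
\item Let $\alpha<3/2$. Without any averaging, $\mu_{N,w}$ converges weakly in probability to the law of $|w|^{1-\alpha}\mathsf C$. Moreover $\max_j\|V_w^T\psi_j\|\to0$ in probability.
\end{enumerate}
\end{thm}

The following heuristic explains the exponents. An entry close to $\pm nw$ creates an eigenvalue close to $nw$, with an eigenvector concentrated on two coordinates. Such eigenvalues are about $n^{\alpha-1}$ apart, and each is coupled to the blip with strength $\sqrt n$. The nearest ones therefore move the blip by about $n/n^{\alpha-1}$, which is the scale $\gamma_N$. This overtakes the Gaussian scale $\sigma_N$ when \eqref{eq:iff} fails, and it exceeds the spacing itself when $\alpha<3/2$.

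Aizenman, Shamis and Warzel \cite{ASW} analyzed resonances of this kind for a rank one perturbation of a random diagonal matrix, where the unperturbed eigenvalues are independent. Here they are not, and our main task is to show that the resolvent is nevertheless close to a sum of independent terms (Proposition \ref{prop:rows}). We borrow three further ideas. The reduction to a $k\times k$ matrix is standard in the theory of outliers \cite{CDF,PRS,KY}. Our bound on the density of eigenvalues adapts the vector field method of Klopp; see \cite{HK}. Averaging a resolvent by replacing Cauchy variables with $-\ii$ goes back to Lloyd \cite{Ll}, and the corresponding property of $\cC_\theta$ is an instance of the phenomenon in \cite{AW}.

In \S\ref{sec:split} we give the reduction and prove Theorem \ref{thm:split}. Theorem \ref{thm:joint} is proved in \S\ref{sec:blip}, and the remaining results in \S\ref{sec:conv}. Two resolvent estimates are proved in the appendices.

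\section{The Split Behavior}\label{sec:split}

We write $W$ also for $\operatorname{diag}(w_1,\dots,w_k)$. Then $V^TV=I$ and
\[
A_N/n\ =\ X+VWV^T,
\]
where $X_{ij}=a_{ij}/n$ if $i\not\equiv j$ and $X_{ij}=0$ otherwise. An \textbf{edge} is a pair $e=\{i,j\}$ with $i\not\equiv j$, and $x_e=X_{ij}$. Put
\[
G(z)=(z-X)^{-1},\qquad F(z)=V^TG(z)V,\qquad z_w(\zeta)=w+\frac{b_{N,w}+s_N\zeta}n .
\]
We often drop the subscripts from $s_N$, $\sigma_N$ and $b_{N,w}$. Constants may depend on $k$, $W$, $\zeta$ and the law of $\xi$. Under either hypothesis, for large $n$,
\begin{equation}\label{eq:sizes}
s\ge c>0,\qquad s=n^{2-\alpha+o(1)},\qquad |b|\le n^{2-\alpha+o(1)} .
\end{equation}
Under (T) this holds because $L(n)=O(\log n)$.

\subsection{Reducing to a $k\times k$ matrix}
For $\im\zeta>0$ and $z=z_w(\zeta)$, define $Y_{N,w}(\zeta)$ by
\begin{equation}\label{eq:YN}
nz^2\big(F(z)-z^{-1}I\big)\ =\ bI+s\,Y_{N,w}(\zeta).
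\end{equation}

\begin{lem}\label{lem:reduce}
Suppose that $Y_{N,w}(\zeta)$ converges to $Y_w(\zeta)$ in finite-dimensional distributions in $(w,\zeta)$, where $Y_w$ is analytic and $\im Y_w(\zeta)\le0$. Suppose also that the expectation of the right side of \eqref{eq:limit} equals $\int(\zeta-x)^{-1}d\nu_w(x)$ for a probability measure $\nu_w$. Then $\E\mu_{N,w}\to\nu_w$, and the $\mu_{N,w}$ converge jointly in distribution to random probability measures satisfying \eqref{eq:limit}.
\end{lem}

\begin{proof}
The resolvent identity gives $V^T(z-A_N/n)^{-1}V=(F^{-1}-W)^{-1}$. By \eqref{eq:sizes} we have $(|b|+s)^2/n^2=o(s/n)$, so inverting \eqref{eq:YN} gives
\[
F^{-1}-W\ =\ (w-W)+\frac sn\big(\zeta-Y_{N,w}(\zeta)+o_\PP(1)\big).
\]
The diagonal matrix $w-W$ vanishes on $J_w$ and is invertible on the complement. Taking a Schur complement,
\[
\int\frac{d\mu_{N,w}(x)}{\zeta-x}=\frac s{nk_w}\Tr\Big((F^{-1}-W)^{-1}[J_w]\Big)=\frac1{k_w}\Tr\big(\zeta-Y_{N,w}(\zeta)[J_w]+o_\PP(1)\big)^{-1}.
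\]
Since $\zeta-Y_w(\zeta)[J_w]$ is invertible, these transforms converge in finite-dimensional distributions. They are bounded by $1/\im\zeta$, so their expectations converge, and $\E\mu_{N,w}\to\nu_w$. Hence the laws of the random measures are tight. A probability measure is determined by its transform on a countable dense set, which identifies every limit point.
\end{proof}

\begin{rem}\label{rem:count}
Suppose that $k_w$ of the eigenvectors satisfy $\|V_w^T\psi\|\to1$ in probability. Since $\sum_j\|V_w^T\psi_j\|^2=k_w$, the measure $\mu_{N,w}$ is then within $o_\PP(1)$, in total variation, of the uniform measure on the corresponding rescaled eigenvalues. The map from ordered $k_w$-tuples to their uniform measures is a homeomorphism onto a closed set. Thus convergence of the $\mu_{N,w}$ gives convergence of the vectors \eqref{eq:vector}.
\end{rem}

\subsection{Proof of Theorem \ref{thm:split}}
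Suppose first that (T) fails. Then $n^2\PP(|\xi|>n)\ge c>0$ along a subsequence. In the block $I_1\times I_2$ choose $k+1$ square subblocks of side $\lfloor n/(k+1)\rfloor$, with disjoint rows and disjoint columns. With probability bounded below, each contains an entry of modulus greater than $n$. Select the first such entry in each.

The selected rows and columns form a $(k+1)\times(k+1)$ submatrix of $A_N/n$ whose diagonal entries exceed one in modulus. Its other entries lie outside the subblocks, so they are independent of the selection and are $o_\PP(1)$. Hence $A_N$ has $k+1$ singular values above $n/2$ with probability bounded below. As $\E A_N$ has rank at most $k$, the spectrum does not split.

Now assume (T). Integrating the tail and using $\E\xi=0$, we find
\[
m_n:=\E[\xi;|\xi|\le n]=o(1/n),\qquad \E[\xi^4;|\xi|\le n]=o(n^2),\qquad L(n|w|)-L(n)\to0 .
\]
Let $X'$ have the entry $(a_{ij}\one_{|a_{ij}|\le n}-m_n)/n$ on each edge, and zeros elsewhere. With probability tending to one no $|a_{ij}|$ exceeds $n$, and then $\|X-X'\|\le k|m_n|=o(1/n)$. The entries of $X'$ on edges are centered, with second moment $M_2=(\sigma^2+o(1))/n^2$ and fourth moment $M_4=o(n^{-2})$.

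A walk of length four that uses no edge exactly once is closed. Hence $\E X'^4$ is diagonal, with entries at most $NM_4+2N^2M_2^2=o(1/n)$. Similarly $\E X'^2$ is diagonal, with entries at most $NM_2$. Therefore
\begin{equation}\label{eq:norms}
\|X'\|=o_\PP(1),\qquad \|X'^2V\|=o_\PP(n^{-1/2}),\qquad \|X'V\|=O_\PP(\sigma n^{-1/2}).
\end{equation}
So $\|X\|=o_\PP(1)$, and the spectrum splits by Weyl's inequality. An eigenvector in the blip at $w$ satisfies $\|(VWV^T-w)\psi\|\le2\|X\|$, and hence $\|V_w^T\psi\|\to1$.

Let $z=z_w(\zeta)$. Replacing $X$ by $X'$ changes $F(z)$ by $o_\PP(1/n)$, so
\[
nz^2(F-z^{-1}I)=nV^TX'V+\frac nzV^TX'^2V+\frac nzV^TX'(z-X')^{-1}X'^2V+o_\PP(1).
\]
The third term is $o_\PP(\sigma)$ by \eqref{eq:norms}. The first has zero diagonal, and its $(u,v)$ entry is the sum of the $n^2$ entries of $X'$ in $I_u\times I_v$. By Lyapunov's central limit theorem, $nV^TX'V/\sigma$ converges in distribution to $B$.

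The $(u,v)$ entry of $nV^TX'^2V$ is $\sum_{i\in I_u,\,l\in I_v}\sum_jX'_{ij}X'_{jl}$. The terms with $i\ne l$ have mean zero and total variance $O(n^3M_2^2)=o(1)$. The terms with $i=l$ occur only if $u=v$. Their sum has mean $(k-1)n^2M_2$ and variance $O(n^2M_4)=o(1)$. Thus the second term is $bI+o_\PP(1)$.

It follows that $Y_{N,w}(\zeta)\to B$, jointly in $w$ and $\zeta$. The matrices $B[J_w]$ are independent hollow GOE matrices, so Lemma \ref{lem:reduce} and Remark \ref{rem:count} complete the proof. \qed

\begin{rem}\label{rem:weights}
In \cite{CLMY} an eigenvalue $\lambda$ has weight $P(\lambda/(nw))^{2m}$. Here $P$ is a fixed polynomial with $P(1)=1$ that vanishes at $0$ and at every $w_u/w\ne1$, and $m\to\infty$ with $m=O(\log\log N)$. If $\xi$ has all moments, the usual trace bound gives $\|X\|\le N^{-1/3}$ outside an event of probability $O(N^{-D})$, for every $D$. When this bound holds, their weights and ours are both $1+o(1)$ on the blip and have sum $o(1)$ off it. So, under their hypotheses and for polynomially bounded $g$, Theorem \ref{thm:main} gives the same conclusions about their averaged measure, after the shift by $(k-1)/w$.
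\end{rem}

\section{The Blip Spectral Measure}\label{sec:blip}

In this section and the appendices we assume (R$_\alpha$). We write $A\lesssim A'$ if, for every $c>0$, we have $A\le n^cA'$ for all large $n$, uniformly in the indices and thresholds involved. Put
\[
\eps=n^{1-\alpha},\qquad x=\xi/n,\qquad f_n(t)=nf(n|t|).
\]
We use Potter's bounds and Karamata's theorem \cite[\S1.5]{BGT}. They give
\begin{equation}\label{eq:tails}
n\PP(|x|>r)\lesssim\eps r^{-\alpha},\qquad n\E[x^m;|x|\le r]\lesssim\eps r^{m-\alpha},\qquad nf_n(t)\lesssim\eps|t|^{-1-\alpha}
\end{equation}
for $0<r\le n$, $m\in\{2,4\}$ and $n^{-1/2}\le|t|\le n$.

\subsection{Reducing to a sum of independent terms}
Fix $w$ and $\zeta$ with $\im\zeta>0$, and let $z=z_w(\zeta)$. By \eqref{eq:sizes},
\[
\eta:=\im z=\eps n^{o(1)},\qquad |z-w|\lesssim\eps .
\]
We need the following bounds, which are proved in Appendix \ref{app:apriori}.

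\begin{lem}\label{lem:apriori}
Let $\tilde X$ be a principal submatrix of $X$ with at most two indices deleted. Put $\Gamma=(z-\tilde X)^{-1}$ and $U=\{\lambda\in\R:|\lambda-w|\le|w|/2\}$.
\begin{enumerate}
\item The expected number of eigenvalues of $\tilde X$ in an interval $I\subset U$ with $|I|\ge n^{-2}$ is $\lesssim n\eps|I|$.
\item We have $\E\|\Gamma e_j\|^2\lesssim1$. Let $y$ be independent of $\tilde X$, with independent coordinates, each either zero or distributed as $x$. Then $\PP(\|y\|+\|\Gamma y\|>r)\lesssim\eps r^{-\alpha}$ for $0<r\le n$.
\item If at most one index is deleted, then $\E|\Gamma_{jj}-z^{-1}|\lesssim\eps$, and for $0<r\le1$,
\[
\PP\big(\|(\Gamma-z^{-1})e_j\|+|\Gamma_{jj}-z^{-1}|^{1/2}>r\big)\ \lesssim\ \eps r^{-\alpha}.
\]
\end{enumerate}
\end{lem}

For an edge $e=\{i,j\}$ let $X_e=x_e(e_ie_j^T+e_je_i^T)$. We compare $G$ with the matrix in which each edge acts alone:
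\[
G^0\ =\ z^{-1}I+\sum_e\big((z-X_e)^{-1}-z^{-1}I\big).
\]
Let $\mathcal E=G-G^0$, and measure the error in column $i$ by
\[
R_i\ =\ |\mathcal E_{ii}|+\min\big(\|\mathcal Ee_i\|,\|\mathcal Ee_i\|^2\big).
\]

\begin{prop}\label{prop:rows}
Let $\beta=\min(\alpha-1,2-\alpha)$ and $K=n^{\beta+\kappa}$, where $\kappa>0$ is sufficiently small in terms of $\alpha$. The event
\[
\Omega\ =\ \Big\{\|G\|\le K,\ \max_i\|G^0e_i\|\le K\Big\}
\]
has probability tending to one. There is $c>0$ such that $\max_i\E[R_i;\Omega]\le\eps n^{-c}$ for large $n$.
\end{prop}

The proof is in Appendix \ref{app:rows}. Symmetry of the entries turns this into the estimate we need.

\begin{cor}\label{cor:pair}
We have $nV^T(G-G^0)V=o_\PP(s)$.
\end{cor}

\begin{proof}
Since $s=n^{1+o(1)}\eps$, Proposition \ref{prop:rows} gives $\sum_iR_i=o_\PP(s)$. Therefore
\[
\sum_i|\mathcal E_{ii}|=o_\PP(s),\qquad \sum_{i,j}|\mathcal E_{ij}|^2\le\sum_iR_i+\Big(\sum_iR_i\Big)^2=o_\PP(s^2).
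\]
Let $\Sigma$ be a diagonal matrix of independent uniform signs, independent of $X$. Then $\Sigma X\Sigma$ has the law of $X$, and this substitution replaces $\mathcal E$ by $\Sigma\mathcal E\Sigma$. So $n(V^T\mathcal EV)_{uv}$ has the law of $\sum_{i\in I_u,\,j\in I_v}\Sigma_{ii}\Sigma_{jj}\mathcal E_{ij}$. The terms with $i=j$ contribute at most $\sum_i|\mathcal E_{ii}|$. Given $X$, the sum of the others has second moment at most $2\sum_{i,j}|\mathcal E_{ij}|^2$.
\end{proof}

\subsection{The limit of the independent sum}
The matrix $X_e$ has eigenvalues $\pm x_e$, with eigenvectors $(e_i\pm e_j)/\sqrt2$. Set
\[
h_z(x)=\frac{xz}{z-x},\qquad T_{uv}(z)=\sum_{e\in I_u\times I_v}h_z(x_e).
\]
Since $h_z(-x)=-h_{-z}(x)$, we obtain
\begin{equation}\label{eq:G0}
nz^2\big(V^TG^0V-z^{-1}I\big)\ =\ \sum_{u<v}\big(T_{uv}(z)\Pi^+_{uv}-T_{uv}(-z)\Pi^-_{uv}\big).
\end{equation}
The functions $T_{uv}$ are independent, and $-z_w(\zeta)=z_{-w}(-\zeta)$.

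\begin{prop}\label{prop:sum}
Under the assumptions of Theorem \ref{thm:joint},
\[
\frac1s\Big(T_{uv}(z_w(\zeta))-\frac{b_{N,w}}{k-1}\Big)\ \longrightarrow\ pB_{uv}+\frac{q|w|^{1-\alpha}}{k-1}\,\cC^w_{uv}(\zeta)
\]
in finite-dimensional distributions in $w\in\mathcal W$ and $\zeta\notin\R$.
\end{prop}

\begin{proof}
Let $\rho=n^3f(n)$, so that $\pi\rho/s\to q/(k-1)$. Away from zero the $n^2$ points $x_e$ have intensity $\rho\phi_n$, where $\phi_n(x)=f(n|x|)/f(n)$. On compact subsets of $\R\setminus\{0\}$, the $\phi_n$ are uniformly Lipschitz and converge uniformly to $\phi(x)=|x|^{-1-\alpha}$.

By Karamata's theorem, $n^2\E\min(x^4,1)=O(\rho)$. If $\alpha<2$, then $\rho\to\infty$ and $\sigma^2=O(\rho)$. If $\alpha=2$, then $L$ is slowly varying and $\rho=o(\sigma^2)$. In both cases $\sqrt\rho=o(s)$.

Choose $r>0$ so that the intervals $U_w=[w-r,w+r]$, for $w\in\mathcal W\cup\{0\}$, are disjoint. For $z=z_w(\zeta)$ write
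\begin{equation}\label{eq:three}
h_z(x)\ =\ x\one_{U_0}(x)+\frac{z^2\one_{U_w}(x)}{z-x}+\tilde h_z(x).
\end{equation}
Then $\tilde h_z=-z$ on $U_w$, and everywhere
\[
|\tilde h_z(x)|\le C\min(x^2,1),\qquad |\tilde h_z(x)-\tilde h_w(x)|\le C|z-w|\min(x^2,1).
\]
The sum of the $\tilde h_z(x_e)$ has variance $O(\rho)$, so it equals $n^2\E\tilde h_w(x)+o_\PP(s)$.

\emph{Step 1: small entries.} The sum $s^{-1}\sum_ex_e\one_{U_0}(x_e)$ is centered, with variance $L(rn)/s^2\to p^2$. The fourth moments of its terms add up to $O(\rho/s^4)=o(1)$. It therefore converges in distribution to $pB_{uv}$.

\emph{Step 2: entries near $w$.} Put
\[
Z_w(\zeta)=\sum_e\frac{\one_{U_w}(x_e)}{z-x_e},\qquad c_w=\pv\int_{U_w}\frac{\phi(x)}{w-x}\,dx .
\]
By passing to subsequences we may assume that $\rho$ is bounded or tends to infinity. If it is bounded, then $\rho=o(s)$ and $q=0$. Also $\E|Z_w|^{1/2}=O(\rho)$, so $Z_w=O_\PP(\rho^2)=o_\PP(s)$.

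If $\rho\to\infty$, we claim that
\begin{equation}\label{eq:resonant}
\frac{Z_w(\zeta)-\rho c_w}{\pi\rho\phi(w)}\ \longrightarrow\ \cC_{\theta\phi(w)}(\zeta).
\end{equation}
Recall that $\rho s/n\to\theta$. If $\theta=\infty$, the variance of $Z_w/\rho$ is $O(1/(\rho|\im z|))=o(1)$. Its mean is $\int_{U_w}\phi_n(x)(z-x)^{-1}dx$. Subtracting $\phi_n(\re z)$ in the numerator and using the Lipschitz bound, we see that the mean tends to $c_w-\ii\pi\phi(w)\sgn(\im\zeta)$, as claimed.

If $\theta<\infty$, let $y_e=\rho\phi(w)(x_e-z_w(0))$. These points converge to a Poisson process of intensity one, and
\[
\frac{Z_w(\zeta)}{\rho\phi(w)}\ =\ \sum_{x_e\in U_w}\frac1{(\theta\phi(w)+o(1))\zeta-y_e}.
\]
For fixed large $M$, the terms with $|y_e|\le M$ converge to the corresponding Poisson sum, jointly for finitely many $\zeta$. The other terms have total variance $O(1/M)$. In their mean, replacing $z$ by the real number $z_w(0)$ costs $O(1/M)$. The excluded interval is symmetric about $z_w(0)$ and shrinks to a point, so the Lipschitz bound shows that the mean is $c_w/\phi(w)+O(1/M)+o(1)$. Letting $M\to\infty$ proves \eqref{eq:resonant}.

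Since $z^2\phi(w)\to|w|^{1-\alpha}$, in all cases $(z^2Z_w-\rho w^2c_w)/s$ converges to the second term of the asserted limit.

\emph{Step 3: independence.} The sums in Steps 1 and 2 use functions supported on the disjoint sets $U_w$, $w\in\mathcal W\cup\{0\}$. At fixed Fourier variables their characteristic functions have the form $(1+\chi_w)^{n^2}$, and the joint one is $(1+\sum_w\chi_w)^{n^2}$. Here $\chi_0=O(n^{-2})$ by Step 1, and $|\chi_w|\le2\PP(x\in U_w)=O(\rho/n^2)$ for $w\ne0$. Thus $n^2|\chi_w|^2\to0$ for all $w$, and the joint characteristic function factors in the limit.

\emph{Step 4: the center.} It remains to show that
\begin{equation}\label{eq:center}
n^2\E\tilde h_w(x)+\rho w^2c_w\ =\ \frac{b_{N,w}}{k-1}+o(s).
\end{equation}
Let $\alpha<2$. Bounded values of $\xi$ contribute $O(1)=o(\rho)$ to the first term. For the rest, Potter's bounds justify dominated convergence, and $n^2\E\tilde h_w=\rho\int\tilde h_w\phi+o(\rho)$. Now use \eqref{eq:three} and $h_w(x)+h_w(-x)=2wx^2/(w^2-x^2)$. Up to $o(\rho)$, the left side of \eqref{eq:center} is
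\[
2\rho\sgn(w)|w|^{1-\alpha}\,\pv\int_0^\infty\frac{y^{1-\alpha}}{1-y^2}\,dy\ =\ -\pi\rho\sgn(w)|w|^{1-\alpha}\cot\frac{\pi\alpha}2,
\]
as required. Here we used $\pv\int_0^\infty t^{a-1}(1-t)^{-1}dt=\pi\cot\pi a$ for $0<a<1$.

If $\alpha=2$, first subtract $x^2\one_{|x|\le|w|}/w$ from $\tilde h_w$. This contributes exactly $L(n|w|)/w$. What remains is $O(\min(|x|^3,1))$, so dominated convergence applies again and leaves
\[
\frac{2\rho}w\,\pv\int_0^\infty\Big(\frac1{1-y^2}-\one_{y\le1}\Big)\frac{dy}y+o(s).
\]
The integral vanishes, by the substitution $y\mapsto1/y$ on $(1,\infty)$.
\end{proof}

\subsection{The expected measure}

\begin{lem}\label{lem:lloyd}
For every $\theta\in[0,\infty]$, the expectation of the right side of \eqref{eq:limit} is $\int(\zeta-x)^{-1}d\nu_w(x)$, with $\nu_w$ as in Theorem \ref{thm:main}.
\end{lem}

\begin{proof}
Fix $\im\zeta>0$. The variables $\cC_\theta(\zeta)$ and $-\cC_\theta(-\zeta)$ have the same law and lie in the closed lower half-plane. We first check that
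\begin{equation}\label{eq:char}
\E e^{-\ii t\cC_\theta(\zeta)}=e^{-t}\qquad(t>0).
\end{equation}
This is clear for $\theta=\infty$. Otherwise the left side is the exponential of
\[
\lim_{M\to\infty}\int_{-M}^M\Big(\exp\frac{-\ii t}{\pi(\theta\zeta-y)}-1\Big)dy .
\]
For $\theta=0$ this equals $-2\int_0^\infty(1-\cos(t/(\pi y)))\,dy=-t$. For $\theta>0$ the integrand is holomorphic in the lower half-plane and equals $\ii t/(\pi y)+O(|y|^{-2})$. Moving the path to the lower semicircle again gives $-t$.

For $\im a>0$ and $\im c\le0$ we have $(a-c)^{-1}=-\ii\int_0^\infty e^{\ii t(a-c)}dt$. Thus \eqref{eq:char} implies
\[
\E\,(a-\cC_\theta(\zeta))^{-1}=(a+\ii)^{-1}.
\]
Let $\im Y\le0$ and let $d$ be a nonzero real vector. By the rank one inversion formula, $c\mapsto\Tr(\zeta-Y-c\,dd^T)^{-1}$ is an affine function of $(a-c)^{-1}$, where $a=1/(d^T(\zeta-Y)^{-1}d)$ has positive imaginary part.

Each $\Pi^\pm_{uv}[J_w]$ is zero or of the form $dd^T$. So we may replace the independent coefficients $\cC^w_{uv}(\zeta)$ and $-\cC^{-w}_{uv}(-\zeta)$ by $-\ii$, one at a time, without changing the expectation. Since
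\begin{equation}\label{eq:Pi}
\sum_{u<v}(\Pi^+_{uv}+\Pi^-_{uv})=(k-1)I,
\end{equation}
the result is $\E(\zeta+\ii q|w|^{1-\alpha}-p\Lambda_{k_w})^{-1}$. This is the transform of $\nu_w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Combine Corollary \ref{cor:pair}, \eqref{eq:G0} and Proposition \ref{prop:sum}. By \eqref{eq:Pi} and $b_{N,-w}=-b_{N,w}$, the centering terms add up to $b_{N,w}I$. The Gaussian terms add up to $p\sum_{u<v}B_{uv}(\Pi^+_{uv}-\Pi^-_{uv})=pB$. Hence $Y_{N,w}(\zeta)$ converges to \eqref{eq:Y}, and Lemmas \ref{lem:reduce} and \ref{lem:lloyd} give the convergence of the measures.

For different values of $|w|$, the matrices $Y_w[J_w]$ involve disjoint sets of the independent variables. Finally let $\theta=0$ and $q>0$, and suppose that $w$ and $-w$ both occur. The trace of $Y_w[J_w]$ is $k_w$ times the mean of $\mu_w$. The pairs $\{u,v\}$ joining $J_w$ to $J_{-w}$ contribute a nondegenerate Cauchy variable $Z$ to this trace, and $-Z$ to the trace of $Y_{-w}[J_{-w}]$. So the two traces are $Z+Z_1$ and $-Z+Z_2$, where $Z,Z_1,Z_2$ are independent and each $Z_i$ is Cauchy or zero. Their joint characteristic function does not factor at $(1,1)$.
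\end{proof}

\section{Weak and Almost Sure Convergence of the Blip Spectral Measure}\label{sec:conv}

\subsection{Convergence for a single matrix}

\begin{proof}[Proof of Theorem \ref{thm:transition}]
Let $\alpha<3/2$. Then $p=0$ and $\theta=\infty$, so $Y_w(\zeta)=-\ii|w|^{1-\alpha}I$ by \eqref{eq:Pi}. Theorem \ref{thm:joint} gives convergence in probability to the stated Cauchy law. That law is continuous, so the distribution functions converge uniformly in probability. The largest atom of $\mu_{N,w}$ therefore tends to zero, which proves (2).

Let $\alpha>3/2$, and take $z=z_w(\ii)$, so that $\eta=s/n$. Now $\theta=0$ and $Y_w$ is real. By \eqref{eq:YN}, we have $F_{uu}\to1/w$ and
\[
\|GVe_u\|^2\ =\ -\eta^{-1}\im F_{uu}\ \to\ w^{-2}
\]
in probability. Expanding the square gives $\|(G-w^{-1})V\|=o_\PP(1)$. By Proposition \ref{prop:rows} with $\kappa$ small, we also have $\|G\|=o_\PP(\sqrt n)$.

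Let $\psi$ be a unit eigenvector of $A_N/n$ whose eigenvalue $\lambda$ satisfies $|\lambda-w|\le n^{-1/2}$. Then $|z-\lambda|\le2n^{-1/2}$ for large $n$, and
\[
\psi\ =\ GVWV^T\psi+(z-\lambda)G\psi\ =\ w^{-1}VWV^T\psi+o_\PP(1),
\]
uniformly over such $\psi$. Hence $\|V_w^T\psi\|\to1$ uniformly. The total weight is $k_w$, so with probability tending to one there are at most $k_w$ such eigenvalues.

On the other hand, $|b|+s=o(\sqrt n)$ and the measures $\E\mu_{N,w}$ are tight. So these eigenvalues carry weight $k_w-o_\PP(1)$, and there are exactly $k_w$ of them with probability tending to one. Theorem \ref{thm:joint} and Remark \ref{rem:count} finish the proof.
\end{proof}

\subsection{Convergence of the averaged measure}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under (T), the convergence $\E\mu_{N,w}\to\nu_w$ was obtained in \S\ref{sec:split}. Under (R$_\alpha$) it was obtained in \S\ref{sec:blip} along every subsequence on which $n^2f(n)s_N$ converges in $[0,\infty]$. Since $\nu_w$ does not depend on $\theta$, it holds along the whole sequence.

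For a continuous $\varphi$ with $|\varphi|\le1$, Hoeffding's inequality gives
\[
\PP\Big(\Big|\int\varphi\,d\bar\mu_{N,w}-\E\int\varphi\,d\mu_{N,w}\Big|>\delta\Big)\ \le\ 2e^{-\delta^2g(N)/2}.
\]
This tends to zero if $g\to\infty$, and is summable if $g/\log N\to\infty$. Using a countable convergence-determining family of $\varphi$ proves (1).

In the cases listed in (2), the single-matrix limit $\mu_w$ is not deterministic. It is the spectral measure of a hollow GOE matrix of size at least two, or of a matrix whose trace is Cauchy. So there is a bounded continuous $\varphi$ for which
\[
Z_N=\int\varphi\,d\mu_{N,w}-\int\varphi\,d\nu_w
\]
converges in distribution to a bounded, centered, nonconstant variable $Z$. Assume that $\bar\mu_{N,w}\to\nu_w$ almost surely. Then $g$ cannot be eventually constant, so $g\to\infty$.

Fix a large integer $m$. By the central limit theorem, a sum of $m'\ge m$ independent copies of $Z$ exceeds $1$ with probability greater than $1/3$. For large $N$ the same holds for $Z_N$ and all $m\le m'<2m$. Divide the $g(N)$ samples into groups of such sizes. With probability at least $3^{-g(N)/m}$ every group has sum above $1$, and then the overall average exceeds $1/(2m)$.

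By the second Borel--Cantelli lemma, $\sum_n3^{-g(kn)/m}<\infty$. The terms are nonincreasing, so $n3^{-g(kn)/m}\to0$. Thus $\liminf g(N)/\log N\ge m/\log3$, and $m$ can be arbitrarily large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
By Karamata's theorem, $t^2\PP(|\xi|>t)\sim2t^3f(t)/\alpha$. So \eqref{eq:iff} is equivalent to $\gamma_N/\sigma_N\to0$. If this holds, then $p=1$ and Theorem \ref{thm:main} applies.

If it fails, there is a subsequence along which \eqref{eq:pq} holds with $q>0$. Along it, $\E\mu_{N,w}$ converges to a law with infinite first absolute moment. The law of $\Lambda_{k_w}$ is nondegenerate and has all moments. The two laws are not affine images of each other, so by the convergence of types theorem no other centering and scaling can produce the latter.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:apriori}}\label{app:apriori}

Let $r_0=(\log n)^{-3}$, and let $S$ be the matrix that keeps the entries of $\tilde X$ of modulus at most $r_0$. We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tr}. For independent centered symmetric matrices $S_e$ of size at most $N$, with $\|S_e\|\le r_0$ and $v=\|\sum_e\E S_e^2\|$, it states that
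\[
\PP\Big(\Big\|\sum_eS_e\Big\|\ge c\Big)\ \le\ 2N\exp\Big(-\frac{c^2/2}{v+r_0c/3}\Big).
\]
Here $v\lesssim\eps$ by \eqref{eq:tails}. Thus, for all fixed $c,D>0$,
\begin{equation}\label{eq:bernstein}
\PP(\|S\|>c)=O(n^{-D}).
\end{equation}

\emph{Part (1).} Since $-\tilde X$ has the law of $\tilde X$, we may assume $w>0$. Choose a smooth $\chi$ with $\one_I\le\chi\le1$, compact support in $[w/3,\infty)$, and $\int\chi\le2|I|$. Let $\Phi$ be the trace of a primitive of $\chi$ evaluated at $\tilde X$. Then
\[
\sum_ex_e\one_{|x_e|>r_0}\frac{\partial\Phi}{\partial x_e}\ =\ \Tr\big((\tilde X-S)\chi(\tilde X)\big)\ \ge\ \Big(\frac w3-\|S\|\Big)\Tr\chi(\tilde X).
\]
Both $\|S\|$ and $\Tr\chi(\tilde X)$ are at most $N$. By \eqref{eq:bernstein}, the expectation of the right side is at least $(w/6)\E\Tr\chi(\tilde X)-O(n^{-10})$.

On the left, fix $e$ and condition on all other entries. Changing $x_e$ is a perturbation of rank at most two, so interlacing gives $|\Phi(x_e)-\Phi(0)|\le2\int\chi\le4|I|$. By (R$_\alpha$), we have $|(tf_n(t))'|\le Cf_n(t)$ for $|t|\ge r_0$, and $tf_n(t)\to0$ at infinity. Integration by parts yields
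\[
\Big|\int_{|t|>r_0}tf_n(t)\Phi'(t)\,dt\Big|\ \le\ C|I|\int_{r_0}^\infty|(tf_n(t))'|\,dt\ \le\ C|I|\,\PP(|x|>r_0)\ \lesssim\ \frac{\eps|I|}n .
\]
Summing over the $O(n^2)$ edges proves (1).

\emph{Part (2).} Let $m_j$ be the spectral measure of $\tilde X$ at $e_j$. Indices in one residue class are exchangeable, and each class keeps at least $n-2$ of them. So (1) gives $\E m_j(I)\lesssim\eps|I|$. Covering $U$ by intervals of length $\eta$, we get
\begin{equation}\label{eq:near}
\E\int_U\frac{dm_j(\lambda)}{|z-\lambda|}\lesssim\eps,\qquad \E\int_U\frac{dm_j(\lambda)}{|z-\lambda|^2}\lesssim\frac\eps\eta\lesssim1 .
\end{equation}
Outside $U$ the integrands are bounded, so $\E\|\Gamma e_j\|^2\lesssim1$.

Let $y'$ keep the coordinates of $y$ of modulus at most $r$. Then $\PP(y\ne y')\lesssim\eps r^{-\alpha}$. By symmetry and independence,
\[
\E\big(\|y'\|^2+\|\Gamma y'\|^2\big)=\sum_j\E[y_j'^2]\,\big(1+\E\|\Gamma e_j\|^2\big)\lesssim\eps r^{2-\alpha}.
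\]
Markov's inequality completes the proof of (2).

\emph{Part (3).} Let $y=\tilde Xe_j$. Let $\Gamma'$ be the resolvent with the index $j$ also deleted, extended by zero. Since $\tilde X_{jj}=0$, the Schur complement formula reads
\begin{equation}\label{eq:schur}
\Gamma e_j\ =\ \frac{e_j+\Gamma'y}{z-y^T\Gamma'y}.
\end{equation}
Suppose that $\|y\|+\|\Gamma'y\|\le r$, with $r$ below a small constant. Then $\|(\Gamma-z^{-1})e_j\|\le Cr$ and $|\Gamma_{jj}-z^{-1}|\le Cr^2$. So the tail bound follows from (2).

Integrating it gives $\E\min(|\Gamma_{jj}-z^{-1}|,C)\lesssim\eps$ for any constant $C$. We also have $|\Gamma_{jj}-z^{-1}|\le C+\int_U|z-\lambda|^{-1}dm_j(\lambda)$ for a suitable $C$. With \eqref{eq:near}, this proves the bound on the expectation. \qed

\section{Proof of Proposition \ref{prop:rows}}\label{app:rows}

Fix $i$ and let $\mathbf x=Xe_i$, with coordinates $x_j$. Let $\Gamma$ be the resolvent with the index $i$ deleted, extended by zero. It is independent of $\mathbf x$. With $Q=\mathbf x^T\Gamma\mathbf x$, formula \eqref{eq:schur} and the definition of $G^0$ give
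\begin{equation}\label{eq:columns}
Ge_i=\frac{e_i+\Gamma\mathbf x}{z-Q},\qquad G^0e_i=\frac{e_i}z+\sum_j\frac{z^{-1}x_j^2e_i+x_je_j}{z^2-x_j^2}.
\end{equation}
For real $t$ put $\Delta(t)=|z^2-t^2|/(1+t^2)$. Then
\[
c\min(1,|t-z|,|t+z|)\ \le\ \Delta(t)\ \le\ C,
\]
and the $j$th summand in \eqref{eq:columns} has norm at most $C/\Delta(x_j)$. By \eqref{eq:tails}, there is a constant $c_1>0$ such that
\begin{equation}\label{eq:Delta}
n\PP(\Delta(x)<r)\ \lesssim\ \eps r\qquad(0<r\le c_1).
\end{equation}

\subsection*{The event $\Omega$}
With probability tending to one,
\[
\|G\|\le K\qquad\text{and}\qquad\min_e\Delta(x_e)\ge n^{-\beta-\kappa/2}.
\]
If $\beta=\alpha-1$, both bounds are deterministic, because $\eta=n^{-\beta+o(1)}$. If $\beta=2-\alpha$, then $n\eps=n^\beta$, and they follow from Lemma \ref{lem:apriori}(1) and a union bound in \eqref{eq:Delta}.

Also with probability tending to one, no column of $X$ has more than $\log n$ entries of modulus above $r_0$. Indeed, this fails with probability at most $N(N\PP(|x|>r_0))^{\log n}$. By \eqref{eq:bernstein} we may assume that the remaining entries of each column have Euclidean norm at most one, and then they contribute $O(1)$ to $G^0e_i$. Hence
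\[
\max_i\|G^0e_i\|\le Cn^{\beta+\kappa/2}\log n\le K,
\]
and $\PP(\Omega)\to1$.

We always have $R_i\le2\|\mathcal Ee_i\|$, so $R_i\le4K$ on $\Omega$. Call a quantity \textbf{negligible} if it is $\lesssim\eps n^{C\kappa-c}$, with $C,c>0$ depending only on $\alpha$. It suffices to show that $\E[R_i;\Omega]$ is negligible. Put $\tau=\eps^{1/400}$. We will use
\begin{equation}\label{eq:gain}
K\eps\le n^\kappa,\qquad K\eps\tau^{2-\alpha}\le n^{\kappa-c}.
\end{equation}
The second bound follows from the first if $\alpha<2$, and from $K\eps=n^{\kappa-1}$ if $\alpha=2$.

\subsection*{Columns with no large entry}
Let $\mathcal A=\{\|\mathbf x\|_\infty\le\tau\}$. Write $Q=\|\mathbf x\|^2/z+Q_1+Q_2$, where
\[
Q_1=\sum_jx_j^2(\Gamma_{jj}-z^{-1}),\qquad Q_2=\sum_{j\ne l}x_j\Gamma_{jl}x_l .
\]
On $\mathcal A$ the vector $\mathbf x$ equals its truncation at $\tau$, whose coordinates are independent and symmetric. By \eqref{eq:tails} and Lemma \ref{lem:apriori},
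\begin{equation}\label{eq:Q}
\E[|Q_1|;\mathcal A]\lesssim\eps^2\tau^{2-\alpha},\qquad \E[|Q_2|^2;\mathcal A]\lesssim\frac{\eps^2}n,\qquad \E[\|\mathbf x\|^4;\mathcal A]\lesssim\eps\tau^2+\eps^2 .
\end{equation}
Let $\mathcal A'\subset\mathcal A$ be the event on which $\|\mathbf x\|$, $|Q_1|$ and $|Q_2|$ are at most $c_0$. We choose the constant $c_0$ so small that $|Q|\le|z|/2$ on $\mathcal A'$. By \eqref{eq:bernstein} and \eqref{eq:Q},
\begin{equation}\label{eq:Qbad}
\PP(\mathcal A\setminus\mathcal A')\ \lesssim\ \eps^2\tau^{2-\alpha}.
\end{equation}
After multiplication by $4K$ this is negligible, by \eqref{eq:gain}.

On $\mathcal A'$ we expand \eqref{eq:columns}. Both $G_{ii}$ and $G^0_{ii}$ equal
\[
z^{-1}+z^{-3}\|\mathbf x\|^2+O\big(|Q_1|+|Q_2|+\|\mathbf x\|^4\big).
\]
Off the $i$th coordinate, both columns equal $\mathbf x/z^2$ up to a vector of norm
\[
O\big(|Q_1|+|Q_2|+\|\mathbf x\|^3+\|(\Gamma-z^{-1})\mathbf x\|\big).
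\]
Using $R_i\le|\mathcal E_{ii}|+\|\mathcal Ee_i\|^2$, we obtain
\[
R_i\ \le\ C\big(|Q_1|+|Q_2|+\|\mathbf x\|^4+\|(\Gamma-z^{-1})\mathbf x\|^2\big)\quad\text{on }\mathcal A'.
\]
The first three terms are negligible in expectation, by \eqref{eq:Q}. By Lemma \ref{lem:apriori}(2), the last has expectation $\lesssim\eps\tau^{2-\alpha}$ on $\mathcal A$, which is negligible if $\alpha<2$.

If $\alpha=2$, note that $|G_{ii}|\ge c$ on $\mathcal A'$. The identity $\Gamma=G-Ge_ie_i^TG/G_{ii}$ then gives $\|\Gamma\|\le CK^2$ on $\mathcal A'\cap\Omega$. The event $\{\|\Gamma\|\le CK^2\}$ is independent of $\mathbf x$, so Lemma \ref{lem:apriori}(3) gives
\[
\E\big[\|(\Gamma-z^{-1})\mathbf x\|^2;\mathcal A'\cap\Omega\big]\ \lesssim\ \eps K^4\max_{j\ne i}\E\min\big(\|(\Gamma-z^{-1})e_j\|^2,1\big)\ \lesssim\ \eps^2K^4 .
\]
This is negligible, since now $K=n^\kappa$.

\subsection*{Columns with one dominant entry}
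By a union bound, it remains to show that $n\E[R_i;\Omega,\ |x_j|>\tau]$ is negligible, uniformly in $j$. Put $t=x_j$ and $y=\mathbf x-te_j$. Then $t$, $y$ and $\Gamma$ are independent, and
\begin{equation}\label{eq:D}
Ge_i=\frac{e_i+t\Gamma e_j+\Gamma y}{D(t)},\qquad D(t)=z-y^T\Gamma y-2t(\Gamma y)_j-t^2\Gamma_{jj}.
\end{equation}
Define
\[
\omega=\|y\|+\|\Gamma y\|+\|(\Gamma-z^{-1})e_j\|+|\Gamma_{jj}-z^{-1}|^{1/2}.
\]
This variable is independent of $t$. By Lemma \ref{lem:apriori},
\begin{equation}\label{eq:omega}
\PP(\omega>r)\ \lesssim\ \eps r^{-\alpha}\qquad(0<r\le1).
\end{equation}

Here we treat the event $\omega\le\tau^4$. If $\omega=0$ then $\mathcal Ee_i=0$, so assume $\omega>0$. Since $y_j=0$, we have $|(\Gamma y)_j|=|y^T(\Gamma-z^{-1})e_j|\le\omega^2$. Therefore
\begin{align*}
D(t)&=(z^2-t^2)/z+O\big(\omega^2(1+t^2)\big),\\
e_i+t\Gamma e_j+\Gamma y&=(ze_i+te_j)/z+O\big(\omega(1+|t|)\big),\\
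G^0e_i&=(ze_i+te_j)/(z^2-t^2)+O(\omega).
\end{align*}
Let $\Delta_0=C_0\omega^2+\omega K^{-1/2}$, with $C_0$ a large constant. If $\Delta(t)\ge\Delta_0$, these expansions give
\[
R_i\ \le\ C\Big(\frac\omega{\Delta(t)}+\frac{\omega^2}{\Delta(t)^2}\Big).
\]
If $\Delta(t)<\Delta_0$ we use $R_i\le4K$. Now integrate over $t$, with \eqref{eq:tails} where $\Delta(t)\ge c_1$ and \eqref{eq:Delta} elsewhere:
\begin{align*}
n\E\big[R_i\one_\Omega\one_{|t|>\tau}\,\big|\,y,\Gamma\big]\ &\lesssim\ \eps\Big(\omega\tau^{-2}+\omega\log\frac1{\Delta_0}+\frac{\omega^2}{\Delta_0}+K\Delta_0\Big)\\
&\lesssim\ \eps\big(\tau^2+K\omega^2+(K\omega^2)^{1/2}\big).
\end{align*}
By \eqref{eq:omega}, $\E[K\omega^2;\omega\le\tau]\lesssim K\eps\tau^{2-\alpha}$. With \eqref{eq:gain} and the Cauchy--Schwarz inequality, this shows that the contribution of $\{\omega\le\tau^4\}$ is negligible.

\subsection*{The remaining columns}
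Let $\mathcal B=\{\omega>\tau^4,\ |t|>\tau\}$. Then $\PP(\omega>\tau^4)\lesssim\eps\tau^{-8}$ and $n\PP(|t|>\tau)\lesssim\eps\tau^{-2}$, so
\[
n\PP(\mathcal B)\ \lesssim\ \eps^2\tau^{-10}.
\]
On $\mathcal B$ we bound the two columns separately. Put $\ell=\tau^{20}$. We discard four subevents of $\mathcal B$, and for each we estimate $n$ times its probability.
\begin{enumerate}
\item $|t|>1/\ell$. By independence, the estimate is $\lesssim\eps\tau^{-8}\cdot\eps\ell$.
\item $\Delta(t)<\ell$, or the polynomial $D$ is nonzero and $t$ lies within $\ell$ of one of its roots. Given $y$ and $\Gamma$, these values of $t$ form a set of measure $O(\ell)$. Outside (1) we have $nf_n(t)\lesssim\eps\tau^{-3}$, so the estimate is $\lesssim\eps\tau^{-8}\cdot\eps\tau^{-3}\ell$.
\item $\|y\|+\|\Gamma y\|>1/\ell$, or $\min_l\Delta(y_l)<\ell$, or $\|\Gamma e_j\|>\eps^{-2/3}$. By Lemma \ref{lem:apriori}(2) and \eqref{eq:Delta}, the estimate is $\lesssim(\eps\ell+\eps^{4/3})\cdot\eps\tau^{-2}$.
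\item Both $|\Gamma_{jj}|<1/(2|z|)$ and $|y^T\Gamma y|>|z|/2$. The proof of \eqref{eq:Qbad} applies to $y$, so the second condition and $\|y\|_\infty\le\tau$ hold together with probability $\lesssim\eps^2$. The first condition and $\|y\|_\infty>\tau$ are independent, and hold together with probability $\lesssim\eps\cdot\eps\tau^{-2}$. The estimate is therefore $\lesssim\eps^3\tau^{-4}$.
\end{enumerate}
All four estimates are $\lesssim\eps^2\tau^9$. After multiplication by $4K$ they are negligible, by \eqref{eq:gain}.

Consider the rest of $\mathcal B$. Since (4) fails, some coefficient of $D$ has modulus at least $c$. Write $D(t)=d\prod_m(t-t_m)$, with at most two factors. Then $|d|\prod_m(1+|t_m|)\ge c$. Since $|t|\le1/\ell$ and $|t-t_m|\ge\ell$,
\[
1+|t_m|\ \le\ 1+\ell^{-1}+|t-t_m|\ \le\ 3\ell^{-2}|t-t_m| ,
\]
and so $|D(t)|\ge c\ell^4/9$. Now \eqref{eq:D} and \eqref{eq:columns} give
\[
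\|Ge_i\|\le C\ell^{-5}\eps^{-2/3},\qquad \|G^0e_i\|\le C+C\ell^{-1}\big(\|\mathbf x\|+\|\mathbf x\|^2\big)\le C\ell^{-3}.
\]
The contribution of this event to $n\E R_i$ is thus
\[
\lesssim\ \eps^2\tau^{-10}\cdot\tau^{-100}\eps^{-2/3}\ =\ \eps\cdot\eps^{1/3-11/40},
\]
which is negligible. Choosing $\kappa$ small enough completes the proof. \qed

\end{document}
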